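\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Re{\mathop{\rm Re}\nolimits}
\def\Im{\mathop{\rm Im}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}
\def\col{\mathop{\rm col}\nolimits}
\newcommand{\trn}{^{\scriptscriptstyle {\rm T}}}
\newcommand{\ii}{\mathfrak{i}}

\begin{document}

\title{Static consensus in passifiable linear networks:\\
a proof without the Passification Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Junussov's theorem: identical single-input
hyper-minimum-phase agents, connected by a digraph with a directed spanning tree,
reach consensus under static relative output feedback once the positive gain
exceeds an explicit threshold. The proof consists of Cramer's rule and the maximum
principle. It needs no Kalman--Yakubovich--Popov or Passification Lemma, no
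Lyapunov function and no canonical form of the Laplace matrix. A sign misprint in
the original threshold is corrected, and the constant in the threshold, when
positive, is shown to be the smallest one that serves all such digraphs.
Nonidentical gains and the exact conditions for a class of double integrators
are obtained as consequences.
\end{abstract}

\section{Introduction}

A basic question in multi-agent control is how strongly identical agents must be
coupled if they are to synchronize using only relative measurements. For linear
agents the digraph enters the answer through the spectrum of its Laplace
matrix~\cite{AC00,FM04}. The nonzero eigenvalues, multiplied by the gain, have to
fall into a region of the complex plane that is determined by one
agent~\cite{HTI14,LDCH10,PT96}.

Passification~\cite{F76,F03} singles out a class of agents, called
hyper-minimum-phase, for which static output coupling is enough. Continuing~\cite{FJ11},
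Junussov~\cite[Theorem~1]{J14} proved that such agents reach consensus over any
digraph with a directed spanning tree if the gain $k>0$ satisfies
$k>\varkappa_0/r(L)$. Here $\varkappa_0$ depends only on the agent, and $r(L)$ is
the least real part of a nonzero eigenvalue of the Laplace matrix $L$.

The proof in~\cite{J14} brings $L$ to block diagonal form, solves a Lyapunov
inequality for one block, and takes a second matrix from the Passification Lemma.
The Kronecker product of the two matrices defines a Lyapunov function. The deep
step is the Passification Lemma, which rests on the Kalman--Yakubovich--Popov Lemma.

In this note all of these steps are removed. If the disagreement between agents
has a mode $e^{st}$ with $\Re s\ge0$, then Cramer's rule shows that a certain
rational function $\Phi$ satisfies $\Re\Phi(s)\ge k\,r(L)$. The maximum principle
gives $\Re\Phi(s)\le\varkappa_0$, so there is no such mode. The complete argument
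is in Section~\ref{identical}. It uses no result from control theory, and the
standard facts on Laplace matrices that it needs are proved as well.

The later sections contain consequences and examples. They treat nonidentical gains
and double integrators, and show that a positive $\varkappa_0$ cannot be replaced
by a smaller constant.

\section{Theoretical study}

\subsection{Preliminaries and notations}

\subsubsection{Notations}

We write $I_n$ for the identity matrix, $\mathbf{1}_N$ for the column of $N$ ones,
$\col(\cdot)$ for the column obtained by stacking its arguments, and $\ii$ for the
imaginary unit. The sign ${}\trn$ means transposition without conjugation. A
polynomial is Hurwitz if it has no roots with $\Re s\ge0$.

\subsubsection{Terms of graph theory}

Let $\mathcal G$ be a digraph without loops on vertices $1,\dots,N$, $N\ge2$. An
arc $(i,j)$ makes $j$ a neighbour of $i$ and carries a weight $w_{ij}>0$. For other
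pairs $w_{ij}=0$. The digraph is unit weighted if all arcs have weight $1$. Its
Laplace matrix $L$ acts by
$$
(L\eta)_i=\sum_{j}w_{ij}(\eta_i-\eta_j).
$$
The digraph has a directed spanning tree if some vertex, the root, can be reached
along arcs from every vertex. The next lemma is well known, see
e.g.~\cite{AC00}.

\begin{lemma}
\label{graph}
If $\mathcal G$ has a directed spanning tree, then the nonzero eigenvalues of $L$
have positive real parts, the kernel of $L$ is spanned by $\mathbf{1}_N$, and there
is a unique $v=v(L)\in\mathbb R^N$ with $v\trn L=0$ and $v\trn\mathbf{1}_N=1$.
\end{lemma}

\textit{Proof.} Let $L\eta=\lambda\eta$, $\eta\ne0$, and scale $\eta$ so that
$\eta_i=1=\max_j|\eta_j|$ for some $i$. Then $\lambda=\sum_jw_{ij}(1-\eta_j)$, and
every nonzero term has positive real part. So either $\Re\lambda>0$, or $\lambda=0$
and $\eta_j=1$ at all neighbours of $i$. In the second case repeat the argument
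along a path to the root. Thus no nonzero vector of the kernel vanishes at the
root, and the kernel is the line through $\mathbf{1}_N$. Finally, $\mathbf{1}_N$ is
not in the range of $L$, because $(L\eta)_i\le0$ at the smallest component of a
real $\eta$. The range is a hyperplane, and $v$ is its suitably scaled
normal.~$\square$

\medskip
For such a digraph put $r(L)=\min\Re\lambda>0$, the minimum being taken over the
nonzero eigenvalues of $L$.

\subsubsection{Hyper-minimum-phase functions}
\label{hmp}

Take $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n}$, $C\in\mathbb R^{n\times l}$,
$g\in\mathbb R^l$, and put $\chi(s)=C\trn(sI_n-A)^{-1}B$. Write
$$
g\trn\chi(s)=\frac{b(s)}{a(s)},\qquad a(s)=\det(sI_n-A).
$$
This function is hyper-minimum-phase if $b$ is a Hurwitz polynomial of degree $n-1$
with positive coefficients. In that case define
\begin{equation}
\label{kappa}
\Phi(s)=-\frac{a(s)}{b(s)},\qquad
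\varkappa_0=\sup_{\omega\in\mathbb R}\Re\Phi(\ii\omega).
\end{equation}

\textit{Remark.} In~\cite[Lemma~1]{J14} the formula for $\varkappa_0$ is printed
without the minus sign. This is a misprint. For the double integrator
of~\cite{J14} the printed formula gives $0$, while the value used there is $1$, in
agreement with~\eqref{kappa}. With the printed sign the theorem is false
(Section~\ref{sign}). Theorem~\ref{sharp} shows that nothing is lost by
adopting~\eqref{kappa}.

\medskip
The maximum principle is used in the following form. \textit{If a rational function
$\rho$ has no poles with $\Re s\ge0$ and is finite at infinity, then}
\begin{equation}
\label{max}
\Re\rho(s)\le\sup_{\omega\in\mathbb R}\Re\rho(\ii\omega)<\infty
\qquad\text{for }\Re s\ge0.
\end{equation}
This is the maximum modulus principle for $\exp\rho\bigl(\frac{1+z}{1-z}\bigr)$ in
the disc $|z|\le1$.

\subsection{Problem statement and assumptions}

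An agent
\begin{equation}
\label{agents}
\dot x_i=Ax_i+Bu_i,\qquad y_i=C\trn x_i,\qquad i=1,\dots,N,
\end{equation}
with state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R$ and output
$y_i\in\mathbb R^l$ is placed at each vertex of $\mathcal G$. It measures only
$\overline y_i=\sum_jw_{ij}(y_i-y_j)$. The goal is that, for all initial states,
\begin{equation}
\label{goal}
\lim_{t\to\infty}\bigl(x_i(t)-x_j(t)\bigr)=0,\qquad i,j=1,\dots,N.
\end{equation}
The assumptions are those of~\cite{J14}.

\medskip
A1) \textit{The function $g\trn\chi(s)$ is hyper-minimum-phase for some
$g\in\mathbb R^l$, which is fixed from now on.}

A2) \textit{The digraph $\mathcal G$ has a directed spanning tree.}

\subsection{Static identical control}
\label{identical}

Let all agents use the controller
\begin{equation}
\label{control}
u_i=-k\,g\trn\overline y_i,\qquad k>0.
\end{equation}

\begin{theorem}[Junussov~\cite{J14}]
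\label{main}
Suppose that A1 and A2 hold, $k>0$, and
$$
k>\frac{\varkappa_0}{r(L)}.
$$
Then network~\eqref{agents}, \eqref{control} achieves goal~\eqref{goal}. More
precisely, every difference $x_i(t)-c(t)$ tends to zero exponentially, where
\begin{equation}
\label{cons}
c(t)=\exp(At)\sum_{j=1}^N v_jx_j(0),\qquad v=v(L).
\end{equation}
\end{theorem}

\textit{Proof.} With $u=\col(u_1,\dots,u_N)$ and $\eta=\col(\eta_1,\dots,\eta_N)$
the closed loop is
\begin{equation}
\label{loop}
\dot x_i=Ax_i+Bu_i,\qquad \eta_i=g\trn C\trn x_i,\qquad u=-kL\eta.
\end{equation}
Since $v\trn u=0$, the sum $\sum_jv_jx_j(t)$ solves $\dot c=Ac$ and so equals $c(t)$.
Hence the subspace $\sum_jv_jx_j=0$ is invariant. As $L\mathbf{1}_N=0$, the
differences $x_i-c$ form a solution of~\eqref{loop} in this subspace. It is enough
to show that the system restricted to it has no eigenvalue $s$ with $\Re s\ge0$.

Suppose it has one. Let $\col(x_1,\dots,x_N)$ now denote a complex eigenvector, with
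$\eta$ and $u$ given by~\eqref{loop}. For each $i$,
\begin{equation}
\label{cramer}
\begin{pmatrix} sI_n-A&-B\\ g\trn C\trn&0\end{pmatrix}
\begin{pmatrix} x_i\\ u_i\end{pmatrix}
=\begin{pmatrix} 0\\ \eta_i\end{pmatrix}.
\end{equation}
The determinant of this matrix is $g\trn C\trn\mathrm{adj}(sI_n-A)B=b(s)\ne0$.
Therefore $\eta\ne0$, and Cramer's rule gives $u_i=a(s)\eta_i/b(s)$, that is,
$$
kL\eta=\Phi(s)\eta.
$$
Since $v\trn\eta=0$, the vector $\eta$ is not a multiple of $\mathbf{1}_N$. So
$\Phi(s)/k$ is a nonzero eigenvalue of $L$, and
$\Re\Phi(s)\ge k\,r(L)>\varkappa_0$.

On the other hand, let $\beta>0$ be the leading coefficient of $b$. By A1 the
function $\rho(z)=\Phi(z)+z/\beta$ has no poles with $\Re z\ge0$ and is finite at
infinity. On the imaginary axis $\Re\rho=\Re\Phi$. So~\eqref{max} gives
$\Re\Phi(s)\le\Re\rho(s)\le\varkappa_0$, a contradiction.~$\square$

\medskip
The last paragraph also shows that $\varkappa_0$ is finite. The first two yield a
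known type of exact criterion, which is needed only in
Sections~\ref{double} and~\ref{examples}.

\begin{lemma}
\label{exact}
Under A1 and A2, network~\eqref{agents}, \eqref{control} achieves
goal~\eqref{goal} if and only if $\Phi(s)\ne k\lambda$ whenever $\Re s\ge0$ and
$\lambda$ is a nonzero eigenvalue of $L$.
\end{lemma}

\textit{Proof.} Sufficiency was shown above. Conversely, let $\Phi(s)=k\lambda\ne0$,
$\Re s\ge0$ and $L\eta=\lambda\eta$, $\eta\ne0$. Define $x_i,u_i$
by~\eqref{cramer}. Then $u=-\Phi(s)\eta=-kL\eta$, so the functions $e^{st}x_i$
solve~\eqref{loop}. The $\eta_i$ are not all equal, hence neither are the $x_i$.
The real or the imaginary part of this solution violates~\eqref{goal}.~$\square$

\subsection{Nonidentical control and gain region}

Now give each agent its own gain:
\begin{equation}
\label{nonid}
u_i=-k_i\,g\trn\overline y_i,\qquad k_i>0,\qquad K=\diag(k_1,\dots,k_N).
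\end{equation}

\begin{theorem}
\label{th_nonid}
Suppose that A1 and A2 hold and $r(KL)>\varkappa_0$. Then
network~\eqref{agents}, \eqref{nonid} achieves goal~\eqref{goal}, and its
consensus vector is~\eqref{cons} with $v=v(KL)$.
\end{theorem}

\textit{Proof.} The matrix $KL$ is the Laplace matrix of $\mathcal G$ with weights
$k_iw_{ij}$. Apply Theorem~\ref{main} to these weights with gain $1$.~$\square$

\medskip
If $K=kK'$ with $k>0$, the condition reads $k>\varkappa_0/r(K'L)$. This is the
sufficient gain region of~\cite[Theorem~2]{J14}.

\section{Double-integrator networks}
\label{double}

\subsection{Agents description}

The model example of~\cite{J14} is
\begin{equation}
\label{di}
A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad
B=\begin{pmatrix}2\\0\end{pmatrix},\quad
C=\begin{pmatrix}0.5\\0.5\end{pmatrix},\quad g=1.
\end{equation}
Here $\Phi(s)=-s^2/(s+1)$ and $\Re\Phi(\ii\omega)=\omega^2/(1+\omega^2)$, so
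$\varkappa_0=1$.

\subsection{Necessary and sufficient conditions on consensus}

The following criterion is derived in~\cite{J14} from the Hermite--Biehler Theorem.
One identity can be used instead.

\begin{theorem}
\label{th_di}
Under A2, agents~\eqref{di} with controller~\eqref{control} achieve
goal~\eqref{goal} if and only if $k\Re\lambda>\sin^2(\arg\lambda)$ for every
nonzero eigenvalue $\lambda$ of $L$.
\end{theorem}

\textit{Proof.} Put $\mu=k\lambda\neq0$. The substitution $z=1/s$ keeps the sign of
the real part and turns $\Phi(s)=\mu$ into $\mu^{-1}=-z(1+z)$. If $z=\sigma+\ii\tau$
is one root, the other is $-1-z$. Both have negative real parts exactly when
$\sigma(1+\sigma)<0$. Since
$$
\frac{\Re\mu-\sin^2(\arg\mu)}{|\mu|^2}
=\Re(\mu^{-1})-\bigl(\Im(\mu^{-1})\bigr)^2=-\sigma(1+\sigma)(1+4\tau^2),
$$
the claim follows from Lemma~\ref{exact}.~$\square$

\medskip
For a real spectrum the condition is $k>0$. The unit weighted directed cycle has
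eigenvalues $1-\exp(2\pi\ii j/N)$, and the condition becomes
$k>\frac12\cot^2(\pi/N)$. This covers Theorems~3--5 of~\cite{J14}.

\section{Examples}
\label{examples}

\subsection{Two node digraph and the sign in the threshold}
\label{sign}

Take $n=2$ and $g\trn\chi(s)=(s+1)/(s-1)^2$. Then
$$
\Re\bigl(g\trn\chi(\ii\omega)\bigr)^{-1}=-3+\frac4{1+\omega^2}.
$$
The supremum of this expression is $1$, while~\eqref{kappa} gives $\varkappa_0=3$.
Join two agents by one arc of unit weight, so that $r(L)=1$. For $k=2>1$ the
equation $\Phi(s)=k$ is $s^2+3=0$, and consensus fails by Lemma~\ref{exact}. Thus
the minus sign in~\eqref{kappa} cannot be omitted.

\subsection{Digraphs on which the threshold cannot be lowered}

If $\varkappa_0\le0$, Theorem~\ref{main} already admits every positive gain.
Otherwise its constant is optimal for each agent.

\begin{theorem}
\label{sharp}
Suppose that A1 holds and $0\le\theta<\varkappa_0$. Then there are a strongly
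connected unit weighted digraph and a gain $k>\theta/r(L)$ for which
network~\eqref{agents}, \eqref{control} does not achieve goal~\eqref{goal}.
\end{theorem}

\textit{Proof.} The set $U=\{\Phi(s):\Re s>0,\ \Re\Phi(s)>\theta\}$ is nonempty
by~\eqref{kappa} and continuity. It is open, as $\Phi$ is holomorphic and
nonconstant, and it is symmetric about the real axis. Pick $\mu\in U$ with
$\Im\mu>0$, and an integer $m\ge4$ with $\Im\mu\cdot\tan(\pi/m)<\Re\mu$. For
$\zeta=\exp(-2\pi\ii/m)$ we have
$$
\mu=\alpha(1-\zeta)+\gamma,\qquad
\alpha=\frac{\Im\mu}{\sin(2\pi/m)}>0,\qquad
\gamma=\Re\mu-\Im\mu\cdot\tan\frac\pi m>0.
$$
After a small move of $\mu$ within $U$, the numbers $\alpha$ and $\gamma$ are
rational. Then $\alpha=kp$ and $\gamma=kq$ with positive integers $p,q$ and $k>0$.

Take groups $V_j$, $j\in\mathbb Z/m\mathbb Z$, of $p$ vertices each, and a group $W$
of $q$ vertices, so that $N=mp+q$. The neighbours of a vertex of $V_j$ are the
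vertices of $V_{j+1}\cup W$. The neighbours of a vertex of $W$ are all other
vertices. This digraph is strongly connected. Substitution gives three mutually
orthogonal families of eigenvectors of $L$:
\begin{itemize}
\item for $d=1,\dots,m-1$, the vector equal to $\zeta^{jd}$ on $V_j$ and to $0$ on
$W$ has eigenvalue $p(1-\zeta^d)+q$;
\item vectors that vanish on $W$ and have zero sum on every $V_j$ have
eigenvalue $p+q$;
\item vectors that are constant on $\bigcup_jV_j$ and have zero total sum have
eigenvalue~$N$.
\end{itemize}
They span a space of dimension $(m-1)+m(p-1)+q=N-1$, so all nonzero eigenvalues are
listed. As $m\ge4$, the least real part is attained at $\lambda=p(1-\zeta)+q$.
Hence $k\,r(L)=\Re\mu>\theta$. But $k\lambda=\mu\in U$, and the goal fails by
Lemma~\ref{exact}.~$\square$

\section{Reference remarks}

Theorems~\ref{main}--\ref{th_di} are results of~\cite{J14}, where
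Theorem~\ref{th_di} is traced to~\cite{YCC10}. The contribution of this note is
the shorter proofs, the corrected sign and Theorem~\ref{sharp}.

The ingredients are classical. Comparing values of the inverse transfer function
with the spectrum of the interconnection is the idea of Polyak and
Tsypkin~\cite{PT96} and of the generalized frequency variable~\cite{HTI14}.
Lemma~\ref{exact} is a version of their criterion; see~\cite[Lemma~2]{PC18} for a
consensus form, and~\cite{FM04,LDCH10} for related tests. The matrix
in~\eqref{cramer} is Rosenbrock's system matrix~\cite{R70}. Removing the pole at
infinity and bounding the real part by its values on the imaginary axis goes back
to the theory of positive real functions~\cite{B31}. The same splitting of an
inverse transfer function is used in~\cite{P26} to study the passivity index of a
single system. Circulant digraphs were used to realize prescribed Laplace
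eigenvalues in~\cite{AC05}.

The usual way to shorten a proof like that of~\cite{J14} is to triangularize $L$
and treat the diagonal blocks one at a time, as in~\cite{FM04,T08}. This removes
the Lyapunov inequality for $L$. It leaves the stability of the complex matrices
$A-k\lambda Bg\trn C\trn$ to be proved, which is where the Passification Lemma
enters. In Section~\ref{identical}, equation~\eqref{cramer} replaces the
triangularization and inequality~\eqref{max} replaces that lemma. Static protocols
for squared-down passifiable agents, and for minimum-phase agents of relative
degree one, are also designed in~\cite{LZSS18}. The proofs of that paper were not
available for comparison.

\section{Conclusions}

For single-input hyper-minimum-phase agents on a digraph with a directed spanning
tree, the consensus condition $k\,r(L)>\varkappa_0$, $k>0$, comes from two bounds on
one number, $\Re\Phi(s)$. The network bounds it from below at any nondecaying mode
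of disagreement, and the agent bounds it from above. The argument is the same for
real, complex and multiple Laplace eigenvalues, and it gives the consensus vector
and the case of nonidentical gains. When $\varkappa_0>0$, no smaller constant works
for all such digraphs. Unlike the original proof, it does not exhibit a Lyapunov
function, which may be wanted for nonlinear extensions.

\end{document}
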